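# Neuron Sharing Without Joint Training: The Price of Learning Tasks One at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay encourages the outputs of a neural network to share neurons, provided that they are trained together. This paper asks how much of the benefit survives when tasks arrive one at a time and no output may change once it has been learned. We compare the vector-valued variation norm of the final network with the joint optimum, and determine the best achievable worst-case ratio. For shallow ReLU networks with $D$ tasks on $N$ inputs in dimension $d\ge2$, it equals
$$\min\{\sqrt D,\ N^{1/4},\ \sqrt{d\log N}\}$$
up to absolute constants. In dimension one it is bounded. For the multi-task lasso with $K$ features of rank $r$, it has order $\min\{\sqrt D,r^{1/4},\sqrt{\log K}\}$, and as a function of $K$ alone it is asymptotic to $\sqrt{(\log K)/2}$. The bounds that do not depend on $D$ are attained by a variant of weight decay that stores no past labels. The lower bounds hold for all randomized learners and use functions whose projections vanish in all but one of several prescribed directions.

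## 1. Introduction

Training a shallow ReLU network with weight decay amounts to regularizing a variation norm (Bach, 2017; Parhi and Nowak, 2021). Shenouda, Parhi, Lee, and Nowak (2024) identified this norm for networks with several outputs, linked it to the multi-task lasso, and showed that it promotes *neuron sharing*. A neuron that serves $D$ tasks with unit weights costs $\sqrt D$, whereas $D$ private neurons cost $D$.

That theory concerns joint training. In many applications, however, tasks are added over time, and the outputs already in use must stay as they are. The learner must then choose neurons for the first task before it knows which ones the others could use. It is natural to ask whether tasks must be trained together in order to share neurons.

This paper shows that, to a large extent, they need not be. In fixed input dimension, any number of tasks can be learned in sequence with a final norm within a factor $O(\sqrt{\log N})$ of the joint optimum. No relation between the tasks is assumed. Already in the plane this factor is unavoidable, and learners that treat tasks in isolation lose a power of $N$.

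### 1.1 Organization and Main Contributions

In Section 2 we define the price of sequential learning. We also observe that applying weight decay to each new task in turn can be as bad as training separate networks.

In Section 3 we determine the price for the multi-task lasso (Theorem 2). The remedy for the failure above is to *seed* the regularizer, so that it treats some neurons as if they were already slightly in use. Uniform seeds give the ratio $\sqrt{(\log K)/2}+O(1)$, whose leading constant is optimal. Seeds built from an optimal design give $O(r^{1/4})$, regardless of the numbers of features and tasks.

In Section 4 we determine the price over the whole ReLU variation space, for all input dimensions, sample sizes, and numbers of tasks (Theorem 7). Section 5 discusses related work. The lower bounds are proved in the appendices.

## 2. Weight Decay and Sequential Learning

Let $\sigma(s)=\max\{s,0\}$ and $\bar x=(x,1)$. A finite $\mathbb R^D$-valued measure $\nu$ on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$ defines the function $f_\nu(x)=\int\sigma(w^T\bar x)\,d\nu(w)$. The vector-valued variation norm of Shenouda et al. (2024) is
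$$\|f\|_{\mathcal V}=\inf\{\|\nu\|_{2,\mathcal M}:f=f_\nu\},\qquad \|\nu\|_{2,\mathcal M}=\int\Big\|\frac{d\nu}{d\mu}\Big\|_2\,d\mu,$$
where $\mu$ is any positive measure that dominates $\nu$. A finite network with unit input weights and output weights $\mathbf V=[v_1,\dots,v_K]$ has norm at most
$$\|\mathbf V\|_{2,1}=\sum_{k=1}^K\|v_k\|_2 .$$
Once each neuron is balanced, $\|\mathbf V\|_{2,1}$ is half the sum of the squared weights.

Fix distinct inputs $x_1,\dots,x_N\in\mathbb R^d$. A *task* is a label vector $y_t\in\mathbb R^N$, and $\mathbf Y\in\mathbb R^{D\times N}$ has rows $y_1^T,\dots,y_D^T$. Joint training attains
$$\mathrm{OPT}=\inf\{\|(f_1,\dots,f_D)\|_{\mathcal V}: f_t(x_i)=y_{t,i}\text{ for all }t,i\}.$$

A *sequential learner* knows the inputs. On receiving $y_t$, it commits to an interpolant $f_t$ that depends only on $y_1,\dots,y_t$ and on its own randomness. It has *ratio* $P$ if
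$$\mathbb E\,\|(f_1,\dots,f_D)\|_{\mathcal V}\le P\cdot\mathrm{OPT}\qquad\text{for every fixed }\mathbf Y .$$
The *price* $P_{\rm net}(d,N,D)$ is the supremum, over input sets, of the infimum of the achievable ratios.

We also consider a layer whose neurons are given. Let $\mathbf\Phi\in\mathbb R^{K\times N}$ have rows $\phi_1^T,\dots,\phi_K^T$, and let the tasks lie in its row space. Joint training is then the multi-task lasso (Obozinski et al., 2006),
$$\mathrm{OPT}=\min\{\|\mathbf V\|_{2,1}:\mathbf V\mathbf\Phi=\mathbf Y\}.$$
At time $t$, a sequential learner commits to the $t$th row $a_t\in\mathbb R^K$ of $\mathbf V$, subject to $\mathbf\Phi^Ta_t=y_t$. Its cost is $\|\mathbf V\|_{2,1}$. We write $P_{\rm lasso}(K,r,D)$ for the price over all matrices with at most $K$ rows and rank at most $r$.

Both prices are at least one. They are nondecreasing in $D$, since zero tasks can be appended. Throughout, $\asymp$ denotes equality up to absolute constant factors, and $\log$ is the natural logarithm.

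Let $c_t=\min\{\|u\|_1:\mathbf\Phi^Tu=y_t\}$ be the cost of task $t$ alone. Minkowski's inequality, applied to a joint solution, gives
$$\Big(\sum_{t=1}^D c_t^2\Big)^{1/2}\le\mathrm{OPT}.\tag{1}$$
Separate training costs at most $\sum_tc_t$, so it has ratio $\sqrt D$. The obvious improvement is to choose each new row so that the current value of $\|\mathbf V\|_{2,1}$ is as small as possible. This does not suffice.

**Example 1.** Let $N=D$ be a power of two. Take as features the $D$ rows of a Hadamard matrix and the $D$ vectors $2e_t$, and let $y_t=e_t$. The Hadamard features fit all tasks at total cost $\sqrt D$. As long as they are unused, the $t$th constraint of task $t$ forces an increase in cost of at least $1/2$, with equality only when $2e_t$ is used alone. The greedy learner therefore never uses them and pays $D/2$.

## 3. Sequential Learning for the Multi-Task Lasso

The main result of this section is the following.

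**Theorem 2.** *For all $K\ge2$ and $r,D\ge1$,*
$$P_{\rm lasso}(K,r,D)\asymp\min\{\sqrt D,\ r^{1/4},\ \sqrt{\log K}\}.$$
*Moreover, as $K\to\infty$,*
$$\sup_{r,D}P_{\rm lasso}(K,r,D)=(1+o(1))\sqrt{\tfrac12\log K}.$$

The upper bounds follow from (1) and from Propositions 4 and 5 below. The lower bounds are proved in Appendix A.

### 3.1 Seeded Weight Decay

Zero tasks receive zero weights and are ignored. The learner maintains a vector $R_t\in\mathbb R_+^K$, starting from $R_0=0$. At time $t$ it adds a *seed* $s_t\in\mathbb R^K_+$ and sets $\rho_t=R_{t-1}+s_t$. Our seeds make every entry of $\rho_t$ positive. The learner then takes $a_t$ to be the solution of
$$\min_{\mathbf\Phi^Ta=y_t}\ \sum_{k=1}^K\Big[\sqrt{\rho_{t,k}^2+a_k^2}-\rho_{t,k}\log\Big(\rho_{t,k}+\sqrt{\rho_{t,k}^2+a_k^2}\Big)\Big],\tag{2}$$
and sets $R_{t,k}=(\rho_{t,k}^2+a_{t,k}^2)^{1/2}$. Without the seeds and the logarithm, this is the greedy learner of Example 1. The logarithm serves only to optimize a constant (see Remark 6).

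Define
$$\Delta_t=\sum_k(R_{t,k}-\rho_{t,k}),\qquad q_{t,k}=\frac{a_{t,k}}{\rho_{t,k}+R_{t,k}}.$$

**Lemma 3.** *For every $u$ with $\mathbf\Phi^Tu=y_t$, the following hold.*

1. $\Delta_t\le q_t^Tu\le\|u\|_1$.
2. $q_{t,k}^2\le\frac12\log(R_{t,k}/\rho_{t,k})$ *for each $k$.*
3. $\Delta_t\le\frac12\sum_ku_k^2/\rho_{t,k}$.

*Proof.* We drop the index $t$. The derivative of the $k$th term of (2) is $a_k/(\rho_k+R_k)$, which increases from $-1$ to $1$ with $a_k$. Hence (2) has a unique solution, and $q^T(u-a)\ge0$ at that solution. Since $a_k^2=(R_k-\rho_k)(R_k+\rho_k)$, we have $q^Ta=\Delta$. This proves the first claim. The second follows from
$$q_k^2=\frac{R_k-\rho_k}{R_k+\rho_k}=\tanh\Big(\frac12\log\frac{R_k}{\rho_k}\Big).$$
Finally, $\rho_k|q_k|\le|a_k|/2$ gives $\sum_k\rho_kq_k^2\le\Delta/2$. By the Cauchy–Schwarz inequality,
$$\Delta^2\le(q^Tu)^2\le\frac\Delta2\sum_k\frac{u_k^2}{\rho_k}.\qquad∎$$

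The learner does not know OPT, so it scales its seeds by a running estimate of its own cost. Let $A_t=\Delta_1+\dots+\Delta_t$ and
$$G_t=\max\{G_{t-1},\ A_{t-1}+c_t,\ H_t\},\qquad A_0=G_0=0,$$
where $H_t$ is a nondecreasing sequence specified below. Write $G=G_D$. Lemma 3 gives $\Delta_t\le c_t$, and induction gives $R_{D,k}\ge\|v_k\|_2$. Therefore
$$A_t\le G_t,\qquad G\le\max\{A_D+\mathrm{OPT},H_D\},\qquad\|\mathbf V\|_{2,1}\le\|R_D\|_1=A_D+\sum_t\|s_t\|_1.\tag{3}$$

### 3.2 A Bound in Terms of the Number of Features

The second part of Lemma 3 says that a feature which is repeatedly useful grows geometrically. A seed of relative size $1/K$ is therefore enough to discover it.

**Proposition 4.** *Let $0<\varepsilon<1$, $H_t=0$, and $s_{t,k}=\varepsilon(G_t-G_{t-1})/K$. Then*
$$\|\mathbf V\|_{2,1}\le\frac{1+\varepsilon}{1-\varepsilon}\Big(1+\sqrt{\tfrac12\log(2K/\varepsilon^2)}\Big)\mathrm{OPT}.$$
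*For $\varepsilon=1/(2+\log K)$, the ratio is $\sqrt{(\log K)/2}+O(1)$.*

*Proof.* The seeds have total mass $\varepsilon G$, so $\|R_D\|_1\le(1+\varepsilon)G$. Let $t_0$ be the first time at which $G_{t_0}\ge\varepsilon G$. Then $A_{t_0-1}\le\varepsilon G$ and $\rho_{t_0,k}\ge\varepsilon^2G/K$. Since $\rho_{t+1}\ge R_t$ entrywise, the second part of Lemma 3 telescopes:
$$\sum_{t\ge t_0}q_{t,k}^2\le\frac12\log\frac{R_{D,k}}{\rho_{t_0,k}}\le\frac12\log\frac{2K}{\varepsilon^2}=:L^2 .$$
Apply the first part of Lemma 3 to the rows $u_t$ of a joint solution, and then the Cauchy–Schwarz inequality to each column. This gives
$$A_D\le\varepsilon G+\sum_k\sum_{t\ge t_0}q_{t,k}u_{t,k}\le\varepsilon G+L\cdot\mathrm{OPT}.$$
By (3), $(1-\varepsilon)G\le(1+L)\mathrm{OPT}$, and the claim follows. ∎

### 3.3 A Bound in Terms of the Rank

When the features are numerous but span a space of low dimension, a different seed is better. Let $r$ be the rank of $\mathbf\Phi$, and identify its row space with $\mathbb R^r$.

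The theorem of Kiefer and Wolfowitz (1960) states that, for vectors $\phi_k$ spanning $\mathbb R^r$, some probability vector $p$ satisfies $\phi_k^T(\sum_jp_j\phi_j\phi_j^T)^{-1}\phi_k\le r$ for all $k$. We average $p$ with the uniform vector and change coordinates in $\mathbb R^r$. We may thus assume that
$$p_k>0,\qquad\sum_kp_k\phi_k\phi_k^T=\mathbf I,\qquad\|\phi_k\|_2^2\le2r.\tag{4}$$

The seed has two parts. The design $p$ makes every direction available at a moderate cost. The single-task solutions make directions that recur cheap.

**Proposition 5.** *Let $u_t$ satisfy $\mathbf\Phi^Tu_t=y_t$ and $\|u_t\|_1=c_t$, and take*
$$H_t=r^{1/4}\Big(\sum_{j\le t}c_j^2\Big)^{1/2},\qquad s_{t,k}=(G_t-G_{t-1})\,p_k+\frac{\sqrt r\,c_t}{G_t}\,|u_{t,k}|.$$
*Then $\|\mathbf V\|_{2,1}\le16\,r^{1/4}\,\mathrm{OPT}$.*

*Proof.* The second parts of the seeds have total mass
$$\sqrt r\sum_t\frac{c_t^2}{G_t}\le\sum_t\frac{H_t^2-H_{t-1}^2}{H_t}\le2H_D\le2G.$$
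Hence $\|\mathbf V\|_{2,1}\le4G$ by (3), and it remains to bound $G$.

Let $t_0$ be the first time at which $G_{t_0}\ge G/2$. Put
$$\tilde y_t=\frac{\sqrt2\,r^{1/4}}{G}\,y_t,\qquad\mathbf M_t=\mathbf I+\sum_{j\le t}\tilde y_j\tilde y_j^T .$$
The Cauchy–Schwarz inequality gives $y_jy_j^T\preceq c_j\sum_k|u_{j,k}|\phi_k\phi_k^T$. Since $\rho_t$ dominates the sum of the seeds up to time $t$, for $t\ge t_0$ we have
$$\mathbf S_t:=\sum_k\rho_{t,k}\phi_k\phi_k^T\succeq\frac G2\mathbf I+\frac{\sqrt r}{G}\sum_{j\le t}y_jy_j^T=\frac G2\mathbf M_t .$$
The vector with entries $\rho_{t,k}\phi_k^T\mathbf S_t^{-1}y_t$ is feasible for task $t$. The third part of Lemma 3 therefore yields
$$\Delta_t\le\frac12y_t^T\mathbf S_t^{-1}y_t\le\frac{G}{2\sqrt r}\,\tilde y_t^T\mathbf M_t^{-1}\tilde y_t=\frac{G}{2\sqrt r}\Big(1-\frac{\det\mathbf M_{t-1}}{\det\mathbf M_t}\Big)\le\frac{G}{2\sqrt r}\log\frac{\det\mathbf M_t}{\det\mathbf M_{t-1}}.$$

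A joint solution writes $\mathbf Y=\sum_kv_k^\star\phi_k^T$. By (4), the nuclear norm of $\mathbf Y$ is at most $\sqrt{2r}\,\mathrm{OPT}$. Since $\log(1+x^2)\le x$ for $x\ge0$,
$$\log\det\mathbf M_D\le\frac{\sqrt2\,r^{1/4}}G\|\mathbf Y\|_*\le\frac{2r^{3/4}}{G}\,\mathrm{OPT}.$$
Summing over $t\ge t_0$ gives $A_D\le G/2+r^{1/4}\mathrm{OPT}$. Also, $H_D\le r^{1/4}\mathrm{OPT}$ by (1). It now follows from (3) that $G\le4r^{1/4}\mathrm{OPT}$. ∎

**Remark 6.** If the logarithm in (2) is dropped, each step is ordinary weight decay on the seeded network. Take $q_k=a_k/R_k$. Then $\Delta\le q^Ta$ and $q_k^2\le2\log(R_k/\rho_k)$, while the third part of Lemma 3 follows from $\sqrt{\rho^2+u^2}-\rho\le u^2/(2\rho)$. Thus Proposition 5 is unchanged and Proposition 4 loses at most a factor of two.

Proposition 4 also holds, with the same proof, if each task is an arbitrary nonempty closed convex constraint on $a_t$. This covers margin constraints, bounds on a convex loss, and missing labels.

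## 4. Sequential Learning in Vector-Valued Variation Spaces

We now allow the learner and the joint solution to use all ReLU neurons.

**Theorem 7.** *For all $d,N\ge2$ and $D\ge1$,*
$$P_{\rm net}(d,N,D)\asymp\min\{\sqrt D,\ N^{1/4},\ \sqrt{d\log N}\}.$$
*In dimension one, $P_{\rm net}(1,N,D)\le30$.*

The proof appears in Appendix C. For $d\ge2$ it combines the two lemmas of this section.

### 4.1 Reduction to Finitely Many Neurons

Write $\phi(w)=(\sigma(w^T\bar x_i))_{i=1}^N$. A fixed net of the sphere cannot replace the full set of neurons, because the inputs may be arbitrarily close together. A coarse net of each activation pattern can.

**Lemma 8.** *There are $K\le(6N+3)^{d+1}$ unit vectors $w_k$, depending only on the inputs, such that for every $\mathbf Y$ the multi-task lasso with features $\phi(w_k)$ has optimal value at most twice that of the variation-space problem.*

*Proof.* Partition $\mathbb R^{d+1}$ into cells according to the signs, in $\{-,0,+\}$, of the $N$ forms $w^T\bar x_i$. The maximal number $F(N,n)$ of such cells in dimension $n$ satisfies $F(N,n)\le F(N-1,n)+2F(N-1,n-1)$, so $F(N,n)\le(2N+1)^n$.

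In each cell choose a maximal set of unit vectors at mutual distances greater than one. By a volume comparison, it has at most $3^{d+1}$ elements. Every unit vector of the cell has inner product at least $1/2$ with one of them.

Given $\lambda\in\mathbb R^N$, let $h(w)=\lambda^T\phi(w)$, and let $w^\star$ maximize $|h|$ on the sphere. The cell of $w^\star$ is open in its linear span, and $h$ is linear on the cell. First-order optimality within this span shows that $h(w)=h(w^\star)\,w^Tw^\star$ on the cell. Hence $\max_k|h(w_k)|\ge|h(w^\star)|/2$.

By separation, every $\phi(w)$ with $w\in\mathbb S^d$ lies in twice the convex hull of the vectors $\pm\phi(w_k)$. The matrix $v\phi(w)^T$ therefore has lasso value at most $2\|v\|_2$. This value is a norm on a finite-dimensional space, so the claim follows by integrating against $\nu$. ∎

### 4.2 Datasets That Hide the Shared Neurons

For a lower bound, the tasks must have a cheap common representation that the early labels do not reveal. The difficulty is that a ReLU neuron acts on a whole half-space, and every task is labeled at every input. We place the inputs on $D$ lines and arrange that the neurons of task $t$ cancel exactly on all lines but the $t$th.

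**Lemma 9.** *Let $D,\ell\ge1$ be integers, $n=2^{\ell+2}$, and $k=\lceil D/\ell\rceil$. Suppose that either*

*(a) $d\ge2k$ and $N\ge80n^2D(2D+n+3)$, or*

*(b) $d\ge2k+d'$ for some $d'$ with $\binom{d'}2\ge D$, and $N\ge2D(2D+n+3)$.*

*Then $P_{\rm net}(d,N,D)\ge\sqrt D/480$.*

The proof is in Appendix B. Construction (a) uses few dimensions, and construction (b) uses few inputs. The first also shows that some memory of past tasks is essential, as we prove in Appendix D.

**Proposition 10.** *There is an absolute constant $c>0$ such that, for every $N$, there are $N$ inputs in $\mathbb R^2$ and a number of tasks with the following property. Every learner whose output $f_t$ depends only on $t$, $y_t$, and shared randomness has ratio at least $cN^{1/10}$.*

## 5. Related Work

### 5.1 Multi-Task Learning with Weight Decay

Our setting is that of Shenouda et al. (2024); see also Heiss et al. (2022). Nakhleh et al. (2024) study the objective seen by one task when the others are frozen at a *joint* optimum. That objective has the form of (2) without the seeds and the logarithm. They also show that, with unpenalized biases and a skip connection, piecewise linear interpolation is jointly optimal in dimension one. The univariate part of Theorem 7 is an analogue for penalized biases. Sagnol and Pauwels (2019) connect the group lasso to optimal design. To our knowledge, the price defined here has not been studied before.

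### 5.2 Lifelong and Continual Learning

Freezing old outputs is a standard way to prevent forgetting (Rusu et al., 2016). Balcan et al. (2015) reuse earlier tasks as features under structural assumptions, an idea related to the second part of the seed in Proposition 5. Alquier et al. (2017) bound the regret of learning a representation online. Lippl and Lindsey (2024) compare the inductive biases of fine-tuning and multi-task training, and Karpel et al. (2026) study continual classification in diagonal linear networks. Our bounds concern a different quantity, the norm of the final network, and hold for arbitrary labels.

### 5.3 Online Algorithms and Tomography

Proposition 4 follows the online primal–dual method, and nested random sets are the usual source of lower bounds in that area (Alon et al., 2009; Buchbinder and Naor, 2009). The closest results we know of treat online covering with convex objectives (Azar et al., 2016), in particular sums of $\ell^q$ norms (Nagarajan and Shen, 2017). The latter work obtains a logarithmic ratio for nonnegative covering constraints. For the multi-task lasso objective, Proposition 4 allows signed weights and equality constraints, does not depend on the group size $D$, and achieves the square root of the logarithm with the optimal constant.

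The determinant potential in Proposition 5 comes from online regression and row sampling (Azoury and Warmuth, 2001; Cohen et al., 2016). The partition by activation patterns is familiar from convex formulations of ReLU training (Pilanci and Ergen, 2020). The ridge polynomials of Appendix B are those of Logan and Shepp (1975).

## 6. Conclusion

We determined, up to absolute constants, the worst-case increase in the weight decay cost when the outputs of a shallow ReLU network are learned one at a time. For a fixed set of inputs, the increase stays bounded as the number of tasks grows. For a given layer, the learner solves two single-output convex programs per task and keeps one number per neuron, together with a few scalars.

Over the whole variation space, our learner uses a number of neurons exponential in $d$, so that result is not a claim of computational efficiency. The sharp constant in Theorem 7 and the corresponding price for deep networks remain open.

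## Appendix A. Proof of the Lower Bounds in Theorem 2

In all lower bounds we draw $\mathbf Y$ from a finite distribution on which OPT is uniformly bounded. By conditioning on the learner's randomness, it suffices to bound from below the expected cost of a deterministic learner.

**Step (i): The features.** Consider the complete $M$-ary tree of depth $n$. Introduce one sample for each internal node and each nonempty proper subset of its children. Identify the sample with the set $S$ of leaves below those children. Each leaf belongs to fewer than $n2^M$ samples.

Let $\mathbf H$ be a Hadamard matrix of order $h\in[n2^M,n2^{M+1}]$. For each leaf $\omega$, assign distinct column indices $j(\omega,S)$ to the samples that contain it. Define $hM^n$ features by
$$\phi_{\omega,i}(S)=\mathbf 1\{\omega\in S\}\,\mathbf H_{i,j(\omega,S)},\qquad i=1,\dots,h.$$
By orthogonality of the columns of $\mathbf H$,
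$$e_S=\frac1h\sum_i\mathbf H_{i,j(\omega,S)}\,\phi_{\omega,i}\qquad\text{for every }\omega\in S.\tag{5}$$

**Step (ii): The tasks.** Starting at the root, delete children one at a time, uniformly at random, until one remains. Then descend to it and repeat. Let $S_t$ be the set of surviving leaves after $t$ deletions, for $0\le t\le D=n(M-1)$. The sizes $m_t=|S_t|$ are deterministic. Set
$$y_t=b_te_{S_t},\qquad b_t=(1-m_t^2/m_{t-1}^2)^{1/2}.$$
Applying (5) with the last surviving leaf gives $\mathrm{OPT}\le\|b\|_2$.

**Step (iii): The cost of the learner.** The constraint at the sample $S_t$ forces
$$\sum_{\omega\in S_t}\sum_i|a_{t,\omega,i}|\ge b_t.$$
Let $T(\omega)$ be the last time at which $\omega$ survives. Put $p_{t,\omega}=b_tm_{T(\omega)}/m_t$ for $1\le t\le T(\omega)$, and $p_{t,\omega}=0$ otherwise. Then
$$\sum_tp_{t,\omega}^2=m_{T(\omega)}^2\sum_{t=1}^{T(\omega)}\big(m_t^{-2}-m_{t-1}^{-2}\big)\le1,$$
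so $\|\mathbf V\|_{2,1}\ge\sum_{t,\omega,i}p_{t,\omega}|a_{t,\omega,i}|$.

Given the history up to time $t$, a leaf $\omega\in S_t$ survives to time $s\ge t$ with probability $m_s/m_t$. With $m_{D+1}=0$, the conditional mean of $m_{T(\omega)}$ is therefore
$$\frac1{m_t}\sum_{s\ge t}m_s(m_s-m_{s+1})\ge\frac1{2m_t}\sum_{s\ge t}(m_s^2-m_{s+1}^2)=\frac{m_t}2 .$$
Since this history determines $a_t$, we obtain $\mathbb E\|\mathbf V\|_{2,1}\ge\|b\|_2^2/2$. The ratio is thus at least $\|b\|_2/2$, where
$$\|b\|_2^2=n\sum_{j=2}^M\Big(\frac2j-\frac1{j^2}\Big)\ge n(2\log M-3).$$
For fixed $M$ and $K\to\infty$, we can take $n\sim\log K/\log M$ and use at most $K$ features. Letting $M\to\infty$ afterwards proves the asymptotic lower bound.

**Step (iv): All values of $K$, $r$, and $D$.** Here we use the lower bound of Theorem 7, which rests only on Lemma 9. We may assume that $K$ and $r$ exceed any given absolute constant. Take
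$$N=\min\{r,\lfloor K^{1/12}\rfloor\},\qquad d=\Big\lfloor\frac{\log K}{3\log N}\Big\rfloor-1.$$
Then $d\ge3$, $(6N+3)^{d+1}\le N^{3(d+1)}\le K$, and $d\log N\ge\frac16\log K$. By Lemma 8,
$$P_{\rm lasso}(K,r,D)\ge\tfrac12P_{\rm net}(d,N,D).$$
Since $K^{1/48}$ is at least a constant multiple of $\sqrt{\log K}$, the claimed bound follows. ∎

## Appendix B. Proof of Lemma 9

**Step (i): Two reductions.** Any finite set of vectors in an open half-space of $\mathbb R^{d+1}$ can be rotated, and then rescaled by positive factors, into the form $\{\bar x_i\}$. Rotations preserve $\mathbb S^d$, and the factors can be absorbed into the labels. We may therefore use any pairwise nonproportional vectors in an open half-space as inputs, and regard networks as positively homogeneous functions. We call the two unit normals of the half-space the *poles*.

Next, let $\nu^\circ$ be the even part of $\nu$ with its atoms at the poles removed. We claim that $f_\nu$ determines $\nu^\circ$. Suppose that $f_\nu=0$. Since $2\sigma(s)=|s|+s$, the even function $x\mapsto\int|w^Tx|\,d\nu(w)$ is linear on the closed half-space. It therefore vanishes on the boundary, and equals a multiple of $|e^Tx|$ everywhere, where $e$ is a pole. An even signed measure on the sphere is determined by the integrals of the functions $|w^Tx|$ (Schneider, 2014, Section 3.5). Hence $\nu^\circ=0$.

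Thus each output $f_t$ of the learner determines a measure $\nu_t^\circ$. Symmetrization and restriction do not increase the norm, so
$$\|(f_1,\dots,f_D)\|_{\mathcal V}\ge\|(\nu_1^\circ,\dots,\nu_D^\circ)\|_{2,\mathcal M}.\tag{6}$$

**Step (ii): The inputs.** Index the tasks by the first $D$ pairs $t=(i,j)$ in lexicographic order, where $1\le i\le k$ and $1\le j\le\ell$. Group the first $2k$ coordinates of $\mathbb R^d$ into $k$ planes. Let
$$\theta_j=\pi2^j/n\le\pi/4,\qquad\zeta_j=(\cos\theta_j,\sin\theta_j).$$
In case (a), let $z_t\in\mathbb R^d$ equal $\zeta_j$ in the $i$th plane and zero elsewhere, and put $m=80n^2$. In case (b), also give each task its own pair among $d'$ further coordinates, set those two entries of $z_t$ to one, and put $m=2$. The inputs are
$$(\tau,\Lambda z_t)\in\mathbb R\times\mathbb R^d,\qquad\tau\in\tfrac1m\mathbb Z\cap[-1,2D+n+1],$$
where $\Lambda$ is a large number chosen in Step (iv). We refer to the points with a given $t$ as *line $t$*.

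The $z_t$ are nonzero, pairwise nonproportional, and entrywise nonnegative, so Step (i) applies. There are at most $mD(2D+n+3)\le N$ inputs. Further points on line 1 bring their number to $N$.

**Step (iii): The labels.** Draw independent variables $\alpha_i$, uniform on $\{2,4,\dots,2D\}$, and independent fair bits $\beta_{i,j}\in\{0,1\}$. For $t=(i,j)$, define
$$o_{i,j}=\Big(\alpha_i,\ n\sum_{j'\le j}\beta_{i,j'}2^{-j'}\Big),\qquad o_i=o_{i,\ell},\qquad\kappa_t=\lfloor o_{i,j}^T\zeta_j\rfloor,\qquad\eta_t=\kappa_t-o_i^T\zeta_j .$$
We have $0\le\kappa_t\le2D+n$. Since $2\cdot2^j\le n\sin\theta_j\le\pi2^j$, we also have $|\eta_t|\le5$.

Let $\mathcal F_t$ be generated by $\alpha_1,\dots,\alpha_i$ and the bits up to index $t$. Conditionally on $\mathcal F_t$, the later positions are spread out in the following sense.

- The integer $\kappa_{(i,j+j')}$ is uniform on $2^{j'}$ distinct values, because the values before rounding are at least two apart.
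- For $i'>i$, the integer $\kappa_{(i',j')}$ takes each value with probability at most $1/D$, because the values of $\alpha_{i'}\cos\theta_{j'}$ are more than one apart.

We now choose a continuous profile $g$ that vanishes outside $(-1,1)$ and satisfies $|g|\le1$. In case (a), let $g(s)=\sin(n\arccos s)$ on $[-1,1]$. In case (b), let $g=\chi*\chi$, where $\chi=\mathbf 1_{[0,1/2]}-\mathbf 1_{[-1/2,0)}$. The labels of task $t$ are zero on every line except line $t$, where they are
$$y_t(\tau)=\int\sigma(\tau-s)\,g(s-\kappa_t)\,ds.\tag{7}$$
In particular, $y_1,\dots,y_t$ are $\mathcal F_t$-measurable.

Let $\hat g$ be the piecewise linear interpolant of $g$ on $\frac1m\mathbb Z$. Then
$$\int\hat g\,g\ge\tfrac13.\tag{8}$$
In case (b), $\hat g=g$ has the values $0,\frac12,-1,\frac12,0$ at its knots, and $\int g^2=\frac13$. In case (a), $\int g^2=1+(4n^2-1)^{-1}$. Moreover, $|\arccos s-\arccos s'|\le\pi\sqrt{|s-s'|/2}$, so $|\hat g-g|\le\pi n/\sqrt{2m}<\frac14$. This gives $\int\hat gg\ge\frac12$.

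**Step (iv): The joint solution.** We construct a compactly supported probability measure $\mu$ on $\mathbb R^d$ and functions $r_t$ with $\int r_t^2\,d\mu\le144$. They will have the following property: the image of $r_t\mu$ under $\xi\mapsto\xi^Tz_{t'}$ is $g(s-\kappa_t)\,ds$ if $t'=t$, and is zero otherwise. Unused coordinates of $\xi$ are set to zero.

*Case (a).* Let the planar components $\xi_i$ be independent and uniform on the discs of radius 6 about the $o_i$. Let $U$ be the Chebyshev polynomial defined by $U(\cos\gamma)=\sin(n\gamma)/\sin\gamma$. Put $o=o_i+\eta_t\zeta_j$, so that $o^T\zeta_j=\kappa_t$, and define
$$r_t(\xi)=18\pi\,U\big((\xi_i-o)^T\zeta_j\big)\,\mathbf 1\{\|\xi_i-o\|_2\le1\}.$$
This unit disc lies inside the disc of radius 6, and $\int r_t^2\,d\mu=9\pi^2$. The projection of $r_t\mu$ along $\zeta_j$ has density $\sqrt{1-s^2}\,U(s)=g(s)$ at the point $\kappa_t+s$, as required.

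Now take another direction in the same plane, at angle $\theta$ to $\zeta_j$. Consider the chord of the unit disc perpendicular to this direction at signed distance $\cos\gamma$ from the center. The integral of the ridge polynomial over this chord is
$$\frac1{\sin\theta}\int_{\cos(\gamma+\theta)}^{\cos(\gamma-\theta)}U(s)\,ds=\frac{2\sin(n\gamma)\sin(n\theta)}{n\sin\theta}.$$
It vanishes, because $\theta$ is a multiple of $\pi/n$ with $0<|\theta|<\pi$. Directions in other planes give zero by independence, since $\int r_t\,d\mu=\int g=0$.

*Case (b).* Fix $\xi_i=o_i$ in each plane, and let the $d'$ further coordinates be independent and uniform on $[-6,6]$. If $\delta$ and $\delta'$ are the two coordinates assigned to task $t$, define
$$r_t(\xi)=144\,\chi(\delta-\eta_t)\,\chi(\delta').$$
Then $\int r_t^2\,d\mu=144$. Since $\xi^Tz_t=\kappa_t+(\delta-\eta_t)+\delta'$, the projection along $z_t$ is as required. For $t'\ne t$, the form $\xi^Tz_{t'}$ omits at least one of $\delta$ and $\delta'$. Integrating over that coordinate gives zero.

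In both cases, the functions
$$(\tau,\Lambda z)\mapsto\int\sigma(\tau-\xi^Tz)\,r_t(\xi)\,d\mu(\xi)$$
fit all the labels. Their neurons have input weights $(1,-\xi/\Lambda)$. Choose $\Lambda$ so large that these have norm at most 2 for every outcome of the random variables. Then
$$\mathrm{OPT}\le2\int\Big(\sum_tr_t^2\Big)^{1/2}d\mu\le24\sqrt D.\tag{9}$$

**Step (v): The neurons that the learner must use.** For a function $F$ on line $t$, consider the functional
$$F\mapsto m\sum_{\tau\in\frac1m\mathbb Z}g(\tau-\kappa_t)\big[F(\tau+\tfrac1m)-2F(\tau)+F(\tau-\tfrac1m)\big].$$
It involves only values at the inputs, and it sends $\sigma(\cdot-s)$ to $\hat g(s-\kappa_t)$. By (7) and (8), its value on any interpolant of task $t$ is at least $1/3$.

On a neuron $w=(w_0,w')\in\mathbb S^d$, its value is zero if $w_0=0$. Otherwise its value is
$$|w_0|\,\hat g(\tau_t(w)-\kappa_t),\qquad\tau_t(w)=-\Lambda z_t^Tw'/w_0 .$$
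This function of $w$ is even, is bounded by one in absolute value, and vanishes at the poles, where $w_0=0$. Consequently,
$$|\nu_t^\circ|(W_t)\ge\tfrac13,\qquad W_t=\{w:w_0\ne0,\ |\tau_t(w)-\kappa_t|<1\}.\tag{10}$$

**Step (vi): These neurons are rarely reused.** Let $J_t(w)$ be the number of tasks $t'\ge t$ with $w\in W_{t'}$. For fixed $w$, at most two values of $\kappa_{t'}$ place $w$ in $W_{t'}$. By Step (iii),
$$\mathbb E[J_t(w)\mid\mathcal F_t]\le1+2\sum_{j'\ge1}2^{-j'}+D\cdot\frac2D=5.$$
For each $w$, put $p_t(w)=1/J_t(w)$ if $w\in W_t$ and $p_t(w)=0$ otherwise. The nonzero entries of $p(w)$ are the reciprocals of distinct positive integers, so $\|p(w)\|_2\le\pi/\sqrt6$. By (6) and the Cauchy–Schwarz inequality,
$$\|(f_1,\dots,f_D)\|_{\mathcal V}\ge\frac{\sqrt6}\pi\sum_t\int_{W_t}\frac{d|\nu_t^\circ|(w)}{J_t(w)}.$$
Both $W_t$ and $\nu_t^\circ$ are determined by $\mathcal F_t$. Jensen's inequality and (10) show that each summand has expectation at least $1/15$. The expected cost is therefore at least $D/20$. Comparison with (9) completes the proof. ∎

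## Appendix C. Proof of Theorem 7

**Upper bound.** The features of Lemma 8 have rank at most $N$ and satisfy $\log K=O(d\log N)$. Apply to them the best of separate training, Proposition 4, and Proposition 5.

**Lower bound.** Let $T=\min\{D,\sqrt N,d\log N\}$. Since the price is at least one, we may assume that $T$, and hence $N$, exceeds any given absolute constant. Take $\ell=\lfloor\frac1{10}\log_2N\rfloor$, so that $n\le4N^{1/10}$. It suffices to verify the hypotheses of Lemma 9 for some number of tasks $D_0\le D$ that is at least a constant multiple of $T$.

If $d\le N^{1/4}$, take $D_0=\min\{D,\lfloor d/2\rfloor\ell\}$. Construction (a) uses at most $d$ dimensions and $O(N^{7/10}\log^2N)$ inputs, which is at most $N$.

If $d>N^{1/4}$, take $D_0=\lfloor cT\rfloor$ for a small absolute constant $c$, and $d'=\lceil\sqrt{2D_0}\rceil+1$. Construction (b) uses $O(cN)$ inputs and
$$2\lceil D_0/\ell\rceil+d'\le O(cd)+\sqrt{2c}\,N^{1/4}+4$$
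dimensions. Both are within the budget when $c$ is small and $N$ is large.

**Dimension one.** Let $w_i\in\mathbb S^1$ be orthogonal to $\bar x_i$. Let $\mathbf\Phi$ consist of the $N+4$ features $\phi(w_1),\dots,\phi(w_N)$ and $\phi(\pm e_1),\phi(\pm e_2)$.

The rays through $\pm w_i$, $\pm e_1$, and $\pm e_2$ cut the plane into cones of angle at most $\pi/2$, on each of which $\phi$ is linear. A unit vector is a nonnegative combination of the two unit edges of its cone, with coefficients summing to at most $\sqrt2$. Furthermore,
$$\phi(-w_i)=\phi(w_i)-\sum_{j=1}^2w_{i,j}\big(\phi(e_j)-\phi(-e_j)\big).$$
Hence every $\phi(w)$ with $w\in\mathbb S^1$ equals $\mathbf\Phi^Tu$ for some $u$ with $\|u\|_1\le\sqrt2(1+2\sqrt2)<6$.

The vectors $\phi(w)$ span $\mathbb R^N$, so the kernel of $\mathbf\Phi^T$ has dimension four. By Auerbach's lemma and the Hahn–Banach theorem, there is a projection $\mathbf P$ onto this kernel with $\ell^1$ operator norm at most four. Define $\mathbf Ty=(\mathbf I-\mathbf P)u$, where $u$ is any solution of $\mathbf\Phi^Tu=y$. This map is well defined and linear, and it satisfies $\mathbf\Phi^T\mathbf Ty=y$ and $\|\mathbf T\phi(w)\|_1\le30$.

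The learner takes $a_t=\mathbf Ty_t$. If $f_\nu$ interpolates $\mathbf Y$, then $\mathbf V=\int d\nu(w)\,(\mathbf T\phi(w))^T$, so $\|\mathbf V\|_{2,1}\le30\|\nu\|_{2,\mathcal M}$. ∎

## Appendix D. Proof of Proposition 10

We use construction (a) of Appendix B in a single plane, with $n=4D$, $m=80n^2$, and angles $\theta_t=\pi t/n$ for $t=1,\dots,D$. Let $B=n^2$. Draw the center $o_1$ uniformly from $[0,B]^2$, and set $\kappa_t=\lfloor o_1^T\zeta_t\rfloor$. Let $\tau$ range over $\frac1m\mathbb Z\cap[-1,2B+1]$, which gives $O(D^5)$ inputs. Steps (iv) and (v) apply unchanged, so (9) and (10) hold.

Fix the learner's randomness. The measure $\nu_t^\circ$ now depends only on $t$ and $\kappa_t$. Restrict $|\nu_t^\circ|$ to $W_t$ and scale it down to mass exactly $1/3$.

For $t'\ne t$, each value of the pair $(\kappa_t,\kappa_{t'})$ has probability at most $1/(B^2\sin(\pi/n))\le n/(2B^2)$. There are at most $2B$ values of $\kappa_t$, and each $w$ lies in $W_{t'}$ for at most two values of $\kappa_{t'}$. The expected mass that falls in $\bigcup_{t'\ne t}W_{t'}$ is therefore at most
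$$\frac13\cdot D\cdot2B\cdot2\cdot\frac n{2B^2}=\frac16 .$$
The sets $W_t\setminus\bigcup_{t'\ne t}W_{t'}$ are disjoint, so (6) gives an expected cost of at least $D/6$. By (9), the ratio is at least $\sqrt D/144$. Taking $D$ to be a small multiple of $N^{1/5}$ proves the claim for large $N$. For bounded $N$ it holds because every ratio is at least one. ∎
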